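# Beyond Layerwise Learning Rates: The Complexity of Geometry-Aware Optimization under Cross-Layer Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware optimizers such as Muon can be given layerwise learning rates based on the smoothness $L_\ell$ of each layer or on the size of its gradient noise. Existing guarantees do not say how the two should be combined, or whether one number per layer describes the noise adequately.

We answer both questions for a prescribed smoothness profile and a prescribed Gaussian noise covariance, which may couple the layers arbitrarily. Under a polylogarithmic condition on the effective dimension, finding an $\epsilon$-stationary point takes $\tilde\Theta(\Delta\sum_\ell L_\ell/\epsilon^2+\Delta\mathcal V/\epsilon^4)$ stochastic gradients. Here $\Delta$ is the initial gap and $\mathcal V$ is the value of a convex program. The lower bound holds for all randomized algorithms. Up to logarithms, $\mathcal V$ depends on curvature and noise through their matrix geometric mean. The optimal method uses flat layers to cancel noise in sharp ones, and methods that process the layers separately can be slower by an unbounded factor.

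## 1 Introduction

Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025) equip each layer of a network with its own norm and update it through a linear minimization oracle (LMO). This fixes the direction of each update and leaves its length open. Gluon (Riabinin et al., 2025) derives the length from the smoothness of the layer. LANTON (Hao et al., 2025) derives it from the gradient noise, measured in the dual norm.

Hao et al. ask how a geometry-aware optimizer should exploit heterogeneous noise. The leading term of their complexity bound is $\Delta(\sum_\ell L_\ell)(\sum_\ell\sigma_\ell)^2/\epsilon^4$, up to logarithmic and dimension-dependent factors, where $\sigma_\ell$ is the noise level of layer $\ell$. Their proof compares the adapted learning rates with a common one, so it does not show what adaptation can gain. Moreover, all layers are differentiated on the same minibatch. Their noise need not be independent, and the levels $\sigma_\ell$ do not record this dependence.

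In this paper we fix the entire noise covariance and determine the best rate that any algorithm can obtain. Our contributions are as follows.

- We characterize the complexity, up to logarithms, by a convex program $\mathcal V$ (Theorems 5.3 and 5.4). The upper bound has no dimension factor. The lower bound uses additive Gaussian noise with exactly the prescribed covariance.
- We show that curvature and noise enter through their matrix geometric mean (Theorem 5.5).
- We show that, for given noise levels, the complexity ranges between two power means of the ratios $L_\ell/\sigma_\ell$, and that both ends occur (Section 6). For every small $\epsilon$ there is a two-layer problem that costs $O(\epsilon^{-2})$ queries, while every method that processes its layers separately needs $\Omega(\epsilon^{-4})$.

## 2 Related Work

SGD finds stationary points with $O(\epsilon^{-4})$ queries (Ghadimi and Lan, 2013). Arjevani et al. (2023) proved this optimal, building on the chain construction of Carmon et al. (2020). Zhang and Lin (2026) and Hübler et al. (2026) obtained tight bounds in spectral geometry under a moment bound on the nuclear norm of the noise. These lower bounds design the noise together with the objective, so they do not give the complexity for a prescribed noise law. Noiseless lower bounds in fixed dimension appear in arXiv:2612.39689 and arXiv:2612.42959.

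A second line of work studies structured noise for particular algorithms. Jiang et al. (2024) prove a lower bound for AdaGrad involving $(\sum_i L_i^{1/3}\sigma_i^{2/3})^3$. We recover this expression for independent layers. Tao et al. (2026) give matching bounds for Muon and for SGD under a bound on the row covariance. Their lower bounds concern those algorithms.

Matrix preconditioning is also classical (Duchi et al., 2011; Gupta et al., 2018). The joint effect of curvature and noise near a strongly convex minimum is well understood (Polyak and Juditsky, 1992). To our knowledge, there was no corresponding characterization for nonconvex problems with layerwise smoothness and correlated noise.

## 3 Preliminaries

We minimize a differentiable $f$ on $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_p$, of total dimension $d$. The starting point $X_1$ satisfies $f(X_1)-\inf f\le\Delta$.

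**Notations.** We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $g\otimes g$ for the operator $x\mapsto\langle g,x\rangle g$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide only such constants.

**Layer Norms and LMO.** As in Hao et al., each $\|\cdot\|_{(\ell)}$ is a positive multiple of the spectral, entrywise maximum, or Euclidean norm. Its dual $\|\cdot\|_{(\ell)*}$ is a multiple of the nuclear, entrywise $\ell_1$, or Euclidean norm. Given $L_1,\dots,L_p>0$, we use two pairs of mutually dual norms:
$$\|U\|_{\max}=\max_\ell\|U_\ell\|_{(\ell)},\qquad \|g\|_*=\sum_\ell\|g_\ell\|_{(\ell)*},$$
$$\|U\|_L^2=\sum_\ell L_\ell\|U_\ell\|_{(\ell)}^2,\qquad \|g\|_{L*}^2=\sum_\ell\|g_\ell\|_{(\ell)*}^2/L_\ell .$$
Put $\bar L=\sum_\ell L_\ell$, $L_{\min}=\min_\ell L_\ell$ and $\kappa=\bar L/L_{\min}$. Then
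$$L_{\min}\|g\|_{L*}^2\le\|g\|_*^2\le\bar L\|g\|_{L*}^2.\tag{1}$$
We write $\mathrm{LMO}(g)$ for a minimizer of $\langle g,U\rangle$ over $\|U\|_{\max}\le1$. A point $X$ is *$\epsilon$-stationary* if $\|\nabla f(X)\|_*\le\epsilon$.

**Oracle Model.** An algorithm queries points adaptively, may randomize, and outputs any point. It knows all problem parameters and observes only stochastic gradients. The *Gaussian oracle* returns $\nabla f(X)+\xi$, with a fresh $\xi\sim\mathcal N(0,\Sigma)$ at each query. We say that *$T$ queries do not suffice* if, for every algorithm making at most $T$ queries, there is an objective in the class on which it outputs an $\epsilon$-stationary point with probability at most $1/4$.

## 4 Our Method

**Algorithm 1.** Given a positive definite operator $P$ on $\mathcal S$ and a step size $\eta$, repeat for $t=1,\dots,T$:

1. Query a stochastic gradient $G_t$ at $X_t$.
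2. Compute $U_t=\arg\min_U\big\{\langle G_t,U\rangle+\frac12\|U\|_L^2+\frac1{2\eta}\langle U,P^{-1}U\rangle\big\}$.
3. Set $X_{t+1}=X_t+U_t$.

Output one of $X_1,\dots,X_T$ uniformly at random.

**Algorithmic Framework.** Without its last term, step 2 is a layerwise LMO update with learning rates $\|(G_t)_\ell\|_{(\ell)*}/L_\ell$. The last term damps the noise. Adding a noise-dependent term to the smoothness term is a classical device (Lan, 2012). Here the two terms use different geometries.

**Choice of the Preconditioner.** Let $\mathcal P$ be the set of symmetric operators with $\langle g,Pg\rangle\ge\|g\|_*^2$ for all $g$. For $\xi\sim\mathcal N(0,\Sigma)$, define
$$\mathcal V_P=\mathbb E\|P\xi\|_L^2,\qquad \mathcal V=\mathcal V(\Sigma)=\inf_{P\in\mathcal P}\mathcal V_P.\tag{2}$$
The constraint requires $P$ to turn every gradient into progress. The objective is the curvature cost of the noise that passes through $P$. We use any $P\in\mathcal P$ with $\mathcal V_P\le2\mathcal V$.

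**Comparison with Other Optimizers.** If $P$ is block diagonal, the layers are updated separately. Off-diagonal blocks let the gradient of one layer move another layer, which a layerwise learning rate cannot do.

For the Gaussian oracle, $\Sigma$ can be learned from the differences $G-\tilde G$ of two gradients at one point, which LANTON's Option II also computes. With $Cd$ differences, half their empirical second moment $\hat\Sigma$ satisfies $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $0.99$ (Vershynin, 2018, Section 4.6). Using $2\hat\Sigma$ in place of $\Sigma$ then increases $\mathcal V$ by a factor of at most four.

## 5 Analysis

**Assumption 5.1.** For all $X,U$, we have $|f(X+U)-f(X)-\langle\nabla f(X),U\rangle|\le\frac12\|U\|_L^2$.

Hao et al. bound the change in $\nabla_\ell f$ by the change in layer $\ell$ alone. That condition makes $f$ a sum of functions of single layers. It implies Assumption 5.1, which also allows the layers to interact.

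**Assumption 5.2.** Conditionally on the past, the noise $\xi_t=G_t-\nabla f(X_t)$ has mean zero and satisfies $\mathbb E\exp\langle U,\xi_t\rangle\le\exp(\frac12\langle U,\Sigma U\rangle)$ for all $U$.

The law of the noise may depend on the iterate. The Gaussian oracle satisfies this assumption.

**Theorem 5.3 (upper bound).** *Under Assumptions 5.1 and 5.2, Algorithm 1 with $\eta=\min\{1/(2\bar L),\sqrt{\Delta/(\mathcal VT)}\}$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_*^2\lesssim\frac{\Delta\bar L}T+\sqrt{\frac{\Delta\mathcal V}T}.$$
*Hence it outputs an $\epsilon$-stationary point with probability at least $3/4$ after $\lceil CT_\epsilon\rceil$ queries, where*
$$T_\epsilon=\frac{\Delta\bar L}{\epsilon^2}+\frac{\Delta\mathcal V}{\epsilon^4}.$$

For the lower bound, we measure the difficulty carried by a single noise direction by
$$\mathcal V_1=\sup\big\{\|g\|_*^4/\|g\|_{L*}^2:\ g\ne0,\ g\otimes g\preceq\Sigma\big\},$$
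with $\mathcal V_1=0$ if $\Sigma=0$. The ratio $\mathcal V/\mathcal V_1$ is an effective dimension. Put $\Lambda=\log^8(3d\kappa)$. The following is our main result.

**Theorem 5.4 (lower bound).** *Fix $L_1,\dots,L_p$ and $\Sigma\succeq0$. Suppose that*
$$\epsilon^2\le c\Delta L_{\min},\qquad \min_\ell\dim\mathcal S_\ell\ge C\log^2T_\epsilon,\qquad \mathcal V\ge C\Lambda\,\mathcal V_1\log^2T_\epsilon.\tag{3}$$
*Then, for objectives satisfying Assumption 5.1,*
$$c\left(\frac{\Delta\bar L}{\epsilon^2}+\frac{\Delta\mathcal V}{\Lambda\epsilon^4}\right)$$
*queries to the Gaussian oracle with covariance $\Sigma$ do not suffice.*

Thus no use of momentum, nonlinear updates or knowledge of the noise improves on Algorithm 1 by more than $O(\Lambda)$.

The last condition in (3) is mild for wide layers. Suppose all layers carry spectral norms and have $n$ columns, and stack them into one matrix. If the columns of the stacked noise are i.i.d., with any covariance across rows and layers, then $\mathcal V\ge n\mathcal V_1$ (Lemma D.1).

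We next describe how curvature and noise combine. Let
$$\mathcal H=\{H\succeq0:\ \langle U,HU\rangle\le\|U\|_L^2\text{ for all }U\}$$
be the set of Hessians of convex quadratics satisfying Assumption 5.1. For $H\succ0$, the matrix geometric mean (Bhatia, 2007) is $H\#\Sigma=H^{1/2}(H^{-1/2}\Sigma H^{-1/2})^{1/2}H^{1/2}$.

**Theorem 5.5 (geometric mean).** *For every $\Sigma$, we have $\mathcal G\le\mathcal V\lesssim\log^4(3d\kappa)\,\mathcal G$, where*
$$\mathcal G=\sup_{H\in\mathcal H,\,H\succ0}\ \inf_{P\in\mathcal P}\ \operatorname{tr}\big[(P\,(H\#\Sigma))^2\big].$$

For diagonal $H$ and $\Sigma$, the geometric mean has entries $\sqrt{H_{ii}\Sigma_{ii}}$. In general, even its diagonal blocks depend on the off-diagonal blocks of $\Sigma$.

### 5.1 Proof Outline

The lower bound must work for a covariance that we do not choose. We show that if no preconditioner is cheap, then the problem contains a hard Euclidean problem with isotropic noise. Full proofs are in Appendices B and C.

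For a norm $\nu$ and a subspace $E$, define
$$v(E,\nu)=\min\{\operatorname{tr}S^2:\ S\text{ symmetric on }E,\ \langle z,Sz\rangle\ge\nu(z)^2\text{ for all }z\in E\}.$$
The first lemma reduces (2) to one Hessian and one noise-to-curvature scale.

**Lemma 5.6.** *Let $\Sigma\ne0$. There are a positive definite $H\in\mathcal H$, a number $s>0$, and a subspace $E$ spanned by eigenvectors of $H^{-1/2}\Sigma H^{-1/2}$ with eigenvalues at least $s^2$, such that*
$$\mathcal V\lesssim\log^4(3d\kappa)\,s^2\,v(E,\nu),\qquad\text{where }\nu(z)=\|H^{1/2}z\|_*.$$

The second finds a subspace on which $\nu$ is nearly Euclidean and which retains this value.

**Lemma 5.7.** *For such $\nu$ and $E$, there are $a>0$ and a subspace $F\subseteq E$ of dimension $k\ge1$ such that $a|z|\le\nu(z)\le Ca|z|$ on $F$ and $v(E,\nu)\lesssim\log^4(3d)\,ka^4$.*

The third places a hard objective in that subspace.

**Lemma 5.8.** *Let $a>0$, $s\ge0$, and let $u:\mathbb R^k\to\mathcal S$ be linear with*
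$$\|uz\|_{L*}\le|z|,\qquad\|uz\|_*\ge a|z|,\qquad s^2uu^\top\preceq\Sigma.\tag{4}$$
*Put $T_0=\Delta a^2/\epsilon^2+\Delta ks^2a^4/\epsilon^4$. If $\Delta a^2\ge C\epsilon^2$ and $k\ge C\log^2T_0$, then $cT_0$ queries to the Gaussian oracle do not suffice.*

**Proof sketch of Theorem 5.4.** Take $u$ to be $H^{1/2}$ restricted to $F$. Lemmas 5.6 and 5.7 give (4) with $ks^2a^4\gtrsim\mathcal V/\Lambda$. One direction contributes $s^2a^4\le\mathcal V_1$, so (3) makes $k$ large enough for Lemma 5.8.

## 6 Comparison with Layerwise Learning Rates

### 6.1 What the Noise Levels Determine

Let $\xi\sim\mathcal N(0,\Sigma)$, assume $\sigma_\ell^2:=\mathbb E\|\xi_\ell\|_{(\ell)*}^2>0$, and put $\sigma=\sum_\ell\sigma_\ell$. Let $\mathsf M_r=\big(\sum_\ell\frac{\sigma_\ell}\sigma(L_\ell/\sigma_\ell)^r\big)^{1/r}$ be the weighted power mean. Three exponents matter.

| Quantity | Explicit form | Role |
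|---|---|---|
| $\sigma^3\mathsf M_1$ | $(\sum_\ell L_\ell)(\sum_\ell\sigma_\ell)^2$ | form of LANTON's bound |
| $\sigma^3\mathsf M_{1/3}$ | $(\sum_\ell L_\ell^{1/3}\sigma_\ell^{2/3})^3$ | independent layers |
| $\sigma^3\mathsf M_{-1}$ | $(\sum_\ell\sigma_\ell)^4\big/\sum_\ell(\sigma_\ell^2/L_\ell)$ | perfectly correlated layers |

**Proposition 6.1.** *We always have*
$$\sigma^3\mathsf M_{-1}\lesssim\mathcal V\lesssim\log(3d)\,\sigma^3\mathsf M_{1/3},$$
*and a block-diagonal $P$ achieves the right-hand bound. If $\Sigma$ dominates $\tau$ times its block-diagonal part, then $\mathcal V\gtrsim\tau\sigma^3\mathsf M_{1/3}$.*

Under (3), coupling the layers therefore gains at most a factor $\min\{\mathsf M_{1/3}/\mathsf M_{-1},1/\tau\}$, up to logarithms. A large gain requires both strong correlation and unequal ratios $L_\ell/\sigma_\ell$.

### 6.2 A Matrix of Learning Rates

In the *square model*, every layer is an $n\times n$ matrix with the spectral norm. The vectors $((\xi_\ell)_{ij})_{\ell\le p}$ are i.i.d. $\mathcal N(0,K/n^3)$ over positions $(i,j)$, for a $p\times p$ matrix $K\succeq0$. Then $\sigma_\ell^2\asymp K_{\ell\ell}$ and $\mathcal V\ge n\mathcal V_1$. The optimal method replaces the $p$ learning rates by a $p\times p$ matrix, found by semidefinite programming.

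**Proposition 6.2.** *In the square model,*
$$\mathcal V\asymp\inf\Big\{\sum_\ell L_\ell(AKA)_{\ell\ell}:\ A\succeq\operatorname{diag}(1/w_\ell),\ w_\ell>0,\ \sum_\ell w_\ell\le1\Big\},\tag{5}$$
*with corresponding preconditioner $(Pg)_\ell=n\sum_jA_{\ell j}g_j$. If $K=xx^\top$ with all $x_\ell>0$, then $\mathcal V\asymp\sigma^3\mathsf M_{-1}$.*

### 6.3 An Unbounded Separation

Call an algorithm *layer-local* if layer $\ell$ of each query and of the output depends only on a random seed and on the earlier stochastic gradients of layer $\ell$. This covers Muon, Scion, Gluon, Adam and Shampoo with arbitrary layerwise hyperparameters. It covers LANTON when the layers belong to different groups.

**Theorem 6.3.** *Let $\Delta=1$, $0<\delta\le1$, $\epsilon\le c$ and $n\ge C\log(1/\epsilon)$. Consider the square model with*
$$p=2,\qquad(L_1,L_2)=(1,\delta),\qquad K=\begin{pmatrix}1&1-\delta\\1-\delta&1\end{pmatrix}.$$
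*Algorithm 1 needs $O(\epsilon^{-2}+\delta\epsilon^{-4})$ queries. For layer-local algorithms, $c\epsilon^{-4}$ queries do not suffice.*

The preconditioner moves the sharp layer along the difference of the two gradients, in which the noise nearly cancels. It sends the common noise to the flat layer, where it costs little. The hard objective depends on one layer only, so the separation also holds under the smoothness condition of Hao et al. Taking $\delta=\epsilon^2$ gives the gap stated in the introduction.

## 7 Conclusion

The convex program (2) determines how well an optimizer can exploit a given noise covariance. Per-layer noise levels are sufficient when the layers are weakly correlated or when noise is proportional to smoothness. Otherwise, cancelling noise across layers can give an unbounded improvement.

Our bounds differ by a polylogarithmic factor, and the lower bound requires (3). They count oracle calls, assume that the $L_\ell$ are known, and ignore the cost of computing with a general $P$. We have not measured how much cross-layer correlation is available in real training runs.

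## A Technical Lemmas

Throughout, $\gamma_i$ are independent standard Gaussian variables and $Z$ is a standard Gaussian vector.

**Lemma A.1 (standard facts).**

(a) For any seminorm $\nu$, the quantity $\mathbb E\nu(B^{1/2}Z)^2$ is monotone in $B\succeq0$, by Jensen's inequality. It is at most $C(\mathbb E\nu(B^{1/2}Z))^2$.

(b) *Type 2* (Tropp, 2015, Chapter 4). Each layer norm satisfies $\mathbb E\|\sum_i\gamma_iU_i\|^2\lesssim\log(3d)\sum_i\|U_i\|^2$. Hence so does $\|\cdot\|_L$.

(c) *Cotype 2* (Tomczak-Jaegermann, 1974). We have $\sum_i\|g_i\|_*^2\lesssim\mathbb E\|\sum_i\gamma_ig_i\|_*^2$. This applies because $\|\cdot\|_*$ is the nuclear norm of a block-diagonal matrix.

(d) *Dvoretzky–Milman* (Figiel et al., 1977). Let $\nu\le b|\cdot|$ be a norm on $\mathbb R^n$, and put $\theta^2=\mathbb E\nu(Z)^2$. Then $\nu(z)\asymp\theta|z|/\sqrt n$ on some nonzero subspace of dimension at least $c\theta^2/b^2$. Also, an $n$-dimensional normed space satisfying (c) has a subspace of dimension at least $cn$ that is 2-isomorphic to a Euclidean space.

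(e) *Talagrand's comparison* (Vershynin, 2018, Sections 8.5–8.6). Under Assumption 5.2, $\mathbb E\nu(\xi_t)^2\lesssim\mathbb E\nu(\Sigma^{1/2}Z)^2$ for every seminorm $\nu$.

(f) *The $\pi/2$ theorem, in dual form* (Nesterov, 1998). If $B\succ0$ and $x^\top Bx\le\|x\|_\infty^2$ for all $x$, then $B\preceq\frac\pi2\operatorname{diag}(w)$ for some positive $w$ with $\sum_\ell w_\ell\le1$.

The next lemma is John's contact-point argument (see Ball, 1997).

**Lemma A.2.** *Let $\nu$ be a norm. Suppose $S$ minimizes a differentiable function $\phi$ over the symmetric operators satisfying $\langle z,Sz\rangle\ge\nu(z)^2$ for all $z$. Then $\nabla\phi(S)=\sum_iz_i\otimes z_i$ for finitely many $z_i$ with $\langle z_i,Sz_i\rangle=\nu(z_i)^2$. The dual norm of $Sz_i$ equals $\nu(z_i)$.*

*Proof.* The contact points, where $\nu(z)^2=\langle z,Sz\rangle=1$, form a compact set. Their operators $z\otimes z$ have trace bounded away from zero, so they generate a closed convex cone.

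If $\nabla\phi(S)$ lies outside this cone, there is a symmetric $A$ with $\langle\nabla\phi(S),A\rangle<0$ and $\langle z,Az\rangle\ge0$ at all contact points. Adding a small multiple of the identity makes the second inequality strict. By compactness, $S+tA$ is feasible for small $t>0$, contradicting minimality.

Finally, $\frac12\langle z,Sz\rangle$ dominates $\frac12\nu(z)^2$ and touches it at $z_i$. Every subgradient of $\frac12\nu^2$ at $z_i$ therefore equals $Sz_i$, and such a subgradient has dual norm $\nu(z_i)$. ∎

## B Proofs of Section 5.1

### B.1 Proof of Lemma 5.6

**Reduction to one Hessian.** We claim that, for every $B\succeq0$,
$$\mathbb E\|B^{1/2}Z\|_L^2\lesssim\log(3d)\max_{H\in\mathcal H}\operatorname{tr}(HB).\tag{6}$$
Let $\mathcal K=\operatorname{conv}\{U\otimes U:\|U\|_L\le1\}$. Let $t\ge0$ be minimal such that $B\preceq tB'$ for some $B'\in\mathcal K$. By Lemma A.1(a,b), the left side of (6) is at most $Ct\log(3d)$.

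For $0<t'<t$, separate $B/t'$ from the closed convex set $\{B'-D:B'\in\mathcal K,\ D\succeq0\}$. The separating operator $H$ is nonzero and positive semidefinite. Normalize it so that $\max_{B'\in\mathcal K}\operatorname{tr}(HB')=1$. Then $H\in\mathcal H$ and $\operatorname{tr}(HB)>t'$, which proves (6).

Apply (6) with $B=P\Sigma P$. The function $\operatorname{tr}(HP\Sigma P)$ is convex in $P$ and linear in $H$, and $\mathcal H$ is compact and convex. Sion's minimax theorem gives $H\in\mathcal H$ with
$$\mathcal V\lesssim\log(3d)\inf_{P\in\mathcal P}\operatorname{tr}(HP\Sigma P).\tag{7}$$
By John's theorem, some $H_0\in\mathcal H$ satisfies $\langle U,H_0U\rangle\ge\|U\|_L^2/d$. Replace $H$ by $(H+H_0)/2$, which costs a factor of two in (7). By duality, $\|g\|_{L*}^2\le\langle g,H^{-1}g\rangle\le2d\|g\|_{L*}^2$. Together with (1), this yields
$$\frac{L_{\min}}{2d}|z|^2\le\nu(z)^2\le\bar L|z|^2.\tag{8}$$

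**Reduction to one scale.** Put $\Gamma=H^{-1/2}\Sigma H^{-1/2}$ and $Q=H^{1/2}PH^{1/2}$. Then $\operatorname{tr}(HP\Sigma P)=\operatorname{tr}(Q\Gamma Q)$, and $P\in\mathcal P$ means that $\langle z,Qz\rangle\ge\nu(z)^2$ for all $z$.

Let $J=\lceil\log_2(4d^3\kappa^2)\rceil$ and $\lambda_j=2^{-j}\lambda_{\max}(\Gamma)$. For $0\le j<J$, let $E_j$ be the spectral subspace of $\Gamma$ for $(\lambda_j/2,\lambda_j]$. Let $E_J$ be the spectral subspace for $[0,\lambda_J]$. Let $S_j$ attain $v_j=v(E_j,\nu)$.

If $z=\sum_jz_j$ with $z_j\in E_j$, then $\nu(z)^2\le(J+1)\sum_j\nu(z_j)^2$. So $Q=(J+1)\bigoplus_jS_j$ is feasible, and
$$\operatorname{tr}(Q\Gamma Q)\le(J+1)^3\max_j\lambda_jv_j.$$
By (8), $v_J\le d\bar L^2$ and $v_0\ge(L_{\min}/2d)^2$. Hence $\lambda_Jv_J\le\lambda_0v_0$, and the maximum is attained at some $j<J$. Take $E=E_j$ and $s^2=\lambda_j/2$, and apply (7). ∎

### B.2 Proof of Lemma 5.7

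Let $S$ attain $v=v(E,\nu)$. Lemma A.2 with $\phi(S)=\frac12\operatorname{tr}S^2$ gives $S=\sum_iz_i\otimes z_i$. The norm $\nu$ inherits Lemma A.1(c), so
$$v=\sum_i\langle z_i,Sz_i\rangle=\sum_i\nu(z_i)^2\lesssim\mathbb E\nu(S^{1/2}Z)^2.\tag{9}$$

Put $\mu_i=2^{-i}\sqrt v$. For $0\le i<I$, let $F_i$ be the spectral subspace of $S$ for $(\mu_i/2,\mu_i]$, omitting those that are zero. Let $n_i=\dim F_i$ and $\theta_i^2=\mathbb E\nu(Z_i)^2$, where $Z_i$ is standard Gaussian in $F_i$.

The projection $\Pi$ onto the remaining eigenvectors satisfies
$$\mathbb E\nu(S^{1/2}\Pi Z)^2\le\operatorname{tr}(S^2\Pi)\le d\,4^{-I}v.$$
Choose $I=\lceil C\log(3d)\rceil$. Then (9), Minkowski's inequality and Lemma A.1(a) give $\sum_i\sqrt{\mu_i}\,\theta_i\gtrsim\sqrt v$. Also $\sum_in_i\mu_i^2\le4v$.

Set $q_i=\theta_i^6/(\mu_in_i^2)$. By Hölder's inequality,
$$\sqrt v\lesssim\sum_iq_i^{1/6}(n_i\mu_i^2)^{1/3}\le(\max_iq_i)^{1/6}\,I^{2/3}(4v)^{1/3}.$$
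Thus $q_i\gtrsim v/I^4$ for some $i$. On $F_i$ we have $\nu\le\sqrt{\mu_i}\,|\cdot|$. Lemma A.1(d) provides $F\subseteq F_i$ with $k\gtrsim\theta_i^2/\mu_i$ and $a\asymp\theta_i/\sqrt{n_i}$. Hence $ka^4\gtrsim q_i$. ∎

### B.3 Proof of Lemma 5.8

We build an objective containing random vectors, called keys, that must be found in order. Sequential hiding follows Carmon et al. (2020). The change of measure in Step 5 is of the kind used by Zhang and Lin (2026). Since $k$ may be only polylogarithmic, different keys must share coordinates.

**Step 1: joining two puzzles.** Fix a smooth background function $\Omega\ge0$ on a Euclidean space. A *puzzle of height $R$* is a pair of smooth functions $0\le W\le R$ and $0\le e\le1$ such that
$$|\nabla(\Omega-W-\lambda e)(z)|\ge\tfrac12\quad\text{whenever }\lambda\ge0\text{ and }e(z)<1.\tag{10}$$
The trivial puzzle $(W,e)=(0,1)$ has height zero.

Let $\omega(y)=\sqrt{1+|y|^2}-1$. Fix smooth nonincreasing functions $\chi,\psi$ on $[0,\infty)$ such that:

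- $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$;
- $\psi\le6$, $\psi$ is constant near $0$, $\psi'=-2$ on $[1,2]$, and $\psi=0$ on $[3,\infty)$.

Take puzzles $(W_1,e_1)$ and $(W_2,e_2)$ of heights $R_1,R_2$, with the same variable $z$ and the same background. Introduce a new block of variables $y$, a scale $r\ge1$, and a key $v$ with $|v|=6$. Write
$$\bar y=y/r,\qquad\rho=|\bar y-v|,\qquad b_v=6+\omega(\bar y)-\omega(\bar y-v)\in[0,12].$$
Their *join* has background $\Omega(z)+r\omega(\bar y)$ and is given by
$$\begin{aligned}W&=r\psi(\rho)+(1-\chi(\rho))(W_1+rb_ve_1)+\chi(\rho)(W_2+R_1+12r),\\ e&=\chi(\rho)\,e_2.\end{aligned}\tag{11}$$
We claim that it is a puzzle of height $R_1+R_2+18r$. The range of $W$ is immediate. For (10), consider a point with $e<1$.

- If $\rho\le1$, then $e_2<1$. The $z$-gradient is $\nabla(\Omega-W_2-\lambda e_2)$, and (10) applies.
- If $1<\rho<2$, differentiate in $y$ along $(\bar y-v)/\rho$. The terms from $\omega$ and $b_v$ form a convex combination of $\nabla\omega(\bar y)$ and $\nabla\omega(\bar y-v)$, and contribute at least $-1$. The term from $\psi$ contributes $2$. The remaining term is
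$$-r^{-1}\chi'(\rho)\,(W_2+R_1+12r+\lambda e_2-W_1-rb_ve_1)\ge0.$$
- If $\rho\ge2$ and $e_1<1$, the $z$-gradient is $\nabla_z(\Omega-W_1-rb_ve_1)$. Apply (10) with multiplier $rb_v$.
- If $\rho\ge2$ and $e_1=1$, the derivative in $y$ along $(\bar y-v)/\rho$ is $\rho/\sqrt{1+\rho^2}-\psi'(\rho)\ge\frac12$.

**Step 2: recursion.** A level-0 puzzle is the join of two trivial puzzles on the zero-dimensional space, with $\Omega=0$ and $r=1$. Its block is called the *base block*, and its key a *base key*.

For $h\ge1$, put $r_h=2^{2h/3}$. Join two level-$(h-1)$ puzzles that use the same variables and independent keys. Then join the result, as first argument, with the trivial puzzle. Both joins use scale $r_h$ and add a block of dimension $m$. This defines a level-$h$ puzzle. All keys are independent and uniform on their spheres.

The heights satisfy $R_0=18$ and $R_h=2R_{h-1}+36r_h$, so $R_h\le160\cdot2^h$.

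In either join at level $h$, the function $e_1$ is a product of at most two factors $\chi(\rho)$, at scales $r_{h-1}$ or $r_h$. Ensuring this is the purpose of the second join. Hence $|\nabla e_1|\lesssim1/r_h$ and $\|\nabla^2e_1\|\lesssim1/r_h^2$.

Suppose $W_1,W_2$ have gradients bounded by $A$ and Hessians bounded by $B$. In (11), they appear with convex weights that do not depend on $z$. Differentiating gives
$$|\nabla W|\le A+CR_h/r_h,\qquad\|\nabla^2W\|\le B+C(A/r_h+R_h/r_h^2).$$
The gradient bound at level $h$ is therefore $O(2^{h/3})$, and the Hessian bound grows by $O(2^{-h/3})$ per level. The background has Hessian norm at most one.

Let $(W,e)$ be a level-$D$ puzzle, and put $q=2^D$ and $\Phi=\Omega-W$. For an absolute constant $C_0\ge1$,
$$\|\nabla^2\Phi\|\le C_0,\qquad\Phi(0)-\inf\Phi\le160q.$$

**Step 3: what a query reveals.** In each join, list the keys of the first puzzle, then the key of the join, then the keys of the second puzzle. This orders all keys as $v_1,\dots,v_M$. Here $M\le3q$, and $q$ of them are base keys.

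A point *hits* a key if the corresponding $\rho$ is at most $3$. This requires an angle of at most $30^\circ$ between $y$ and the key. By the spherical cap bound (Ball, 1997), a fixed point hits a key of dimension $m'$ with probability at most $\exp(-3m'/8)$. If $|\nabla\Phi(x)|<\frac12$, then $e(x)=1$, so $x$ hits $v_M$.

Define $W^{[j]}$ and $e^{[j]}$ by replacing $\chi$ and $\psi$ with zero for all keys of index at least $j$. Put $W^{[M+1]}=W$. If $x$ hits none of those keys, then $W=W^{[j]}$ near $x$.

For $j\le M$, we have $e^{[j]}=0$, and $W^{[j]}$ depends only on $v_1,\dots,v_j$. This follows by induction from (11):

- If key $j$ belongs to the first puzzle, then $W^{[j]}=W_1^{[j]}$.
- If it is the key of the join, then $W^{[j]}=W_1+rb_{v_j}e_1$.
- If it belongs to the second puzzle, then $W^{[j]}$ is $\chi(\rho)W_2^{[j]}$ plus terms involving only earlier keys.

For a base key $v_j$, the same induction gives
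$$W^{[j]}=W^\circ_j+\pi_jb_{v_j},\tag{12}$$
where $W_j^\circ$ and $\pi_j$ depend only on earlier keys. The function $\pi_j$ is a product of at most one factor $\chi(\rho)$ per level. Since $\sum_h1/r_h<\infty$, we have $|\nabla(\pi_jb_{v_j})|\le C_1$ for an absolute constant $C_1$.

**Step 4: scaling and embedding.** Put $\bar\epsilon=\epsilon/a$ and $\bar s=s/(3\bar\epsilon)$. Let $q$ be the largest power of two with $1440C_0\bar\epsilon^2q\le\Delta$. By hypothesis, $q\ge4$. Let $n_0=\lfloor c_1k\bar s^2\rfloor$ for a small absolute constant $c_1$. Then
$$cT_0\le q(n_0+1)\le T_0.$$
Choose $m=O(\log T_0)$ with $3T_0^2\exp(-3m/8)\le1/8$. The hypothesis on $k$ gives $2Dm\le k/2$. Assign the remaining coordinates, at least $k/2$ of them, to the base block. Define
$$f(X)=9C_0\bar\epsilon^2\,\Phi\!\left(\frac{u^\top(X-X_1)}{3C_0\bar\epsilon}\right).$$

By (4) and duality, $|u^\top U|\le\|U\|_L$. So $f$ satisfies Assumption 5.1 and has gap at most $\Delta$. Its gradient is $3\bar\epsilon\,u\nabla\Phi$, so $\epsilon$-stationarity forces $|\nabla\Phi|\le1/3$.

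Given an observation $\nabla\Phi+\bar sZ$, apply $3\bar\epsilon u$ and add independent $\mathcal N(0,\Sigma-s^2uu^\top)$ noise. This simulates the Gaussian oracle for $f$ exactly. It remains to show that an algorithm with $T\le q(n_0+1)/4$ such observations outputs a point hitting $v_M$ with probability at most $1/4$, averaged over the keys.

**Step 5: counting queries.** Treat the output as query $T+1$, and repeat it indefinitely afterwards. Consider an ideal oracle with a counter $j$, initially $1$. If $j\le M$ and the query hits $v_j$, it increases $j$ by one. It then answers $\nabla(\Omega-W^{[j]})+\bar sZ$.

Call a query *early* if it hits a key whose index exceeds the counter before that query. Until the first early query, the ideal and true answers coincide when they use the same noise. While the counter is below $i$, the ideal run does not use $v_i$. The probability of an early query among the first $T+1$ is therefore at most $(T+1)M\exp(-3m/8)\le1/8$.

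Phase $j$ consists of the queries submitted while the counter equals $j$. Call it *short* if it begins and then ends within $n_0$ queries. We show that a base phase is short with probability at most $1/16$. This is trivial if $n_0=0$.

Otherwise, condition on the seed, the earlier keys and the history at the moment the counter becomes $j$, before the answer is generated. The key $v_j$ is still uniform. Consider two joint laws of $v_j$ and the next $n_0$ answers. Under $\mathbb P$, all these answers use $W^{[j]}$. Under $\mathbb Q$, they use $W_j^\circ$ from (12).

Let $\mathcal A$ be the event that one of the next $n_0$ queries hits $v_j$. Then $\mathbb P(\mathcal A)$ is the conditional probability that the phase is short. Under $\mathbb Q$, the queries are independent of $v_j$, so
$$\mathbb Q(\mathcal A)\le n_0\exp(-3k/16)\le\exp(-k/8).$$
The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le n_0C_1^2/(2\bar s^2)\le c_1C_1^2k/2$. By data processing,
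$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{k/8}\le\frac1{16},$$
since $c_1$ is small and $k$ is large.

By Markov's inequality, the probability that at least $q/2$ base phases are short is at most $1/8$. Suppose that this does not happen and that none of the first $T+1$ queries is early. To hit $v_M$, the algorithm must complete every phase. This takes more than $q(n_0+1)/2\ge T+1$ queries. The success probability is therefore at most $1/4$, and some fixed choice of keys attains this bound. ∎

## C Proofs of Theorems 5.3–5.5

**Proof of Theorem 5.3.** Taking convex conjugates in the definition of $\mathcal P$ gives $\langle U,P^{-1}U\rangle\le\|U\|_{\max}^2$. Write $g=\nabla f(X_t)$. Up to a constant, the function minimized by $U_t$ is
$$\langle g,U\rangle+\tfrac12\|U\|_L^2+\tfrac1{2\eta}\big\langle U+\eta P\xi_t,\ P^{-1}(U+\eta P\xi_t)\big\rangle.$$
Compare $U_t$ with $O-\eta P\xi_t$, where $O=\frac\eta2\|g\|_*\mathrm{LMO}(g)$. The last term above is nonnegative, so Assumption 5.1 gives
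$$\begin{aligned}f(X_{t+1})-f(X_t)&\le\langle g,O-\eta P\xi_t\rangle+\|O\|_L^2+\eta^2\|P\xi_t\|_L^2+\tfrac1{2\eta}\|O\|_{\max}^2\\&\le-\tfrac\eta4\|g\|_*^2-\eta\langle g,P\xi_t\rangle+\eta^2\|P\xi_t\|_L^2.\end{aligned}$$
The second line uses $\|O\|_L^2\le\bar L\|O\|_{\max}^2\le\|O\|_{\max}^2/(2\eta)$. Take expectations, apply Lemma A.1(e), and sum over $t$:
$$\frac1T\sum_t\mathbb E\|\nabla f(X_t)\|_*^2\le\frac{4\Delta}{\eta T}+C\eta\mathcal V.$$
The choice of $\eta$ gives the rate, and Markov's inequality gives the probability statement. ∎

**Proof of Theorem 5.4.** It suffices to prove each term separately.

For the first term, Lemma A.1(d) and (3) give maps $\iota_\ell:\mathbb R^k\to\mathcal S_\ell$, with $k\ge C\log^2T_\epsilon$, such that $|z|/2\le\|\iota_\ell z\|_{(\ell)*}\le|z|$. The map $uz=(L_\ell\iota_\ell z)_\ell/\sqrt{\bar L}$ satisfies (4) with $a=\sqrt{\bar L}/2$ and $s=0$. Lemma 5.8 gives $c\Delta\bar L/\epsilon^2$.

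For the second term, assume $\Sigma\ne0$ and take $H,s,F,k,a$ from Lemmas 5.6 and 5.7. Identify $F$ isometrically with $\mathbb R^k$, and let $u=H^{1/2}|_F$. Since $H\in\mathcal H$, we have $\|uz\|_{L*}\le|z|$. Since $H^{-1/2}\Sigma H^{-1/2}$ dominates $s^2$ times the projection onto $F$, we have $s^2uu^\top\preceq\Sigma$. Thus (4) holds and $ks^2a^4\gtrsim\mathcal V/\Lambda$.

By (1) and Lemma 5.7, $\|uz\|_{L*}\le\lambda|z|$ for $\lambda=\min\{1,Ca/\sqrt{L_{\min}}\}$. Replace $(u,a,s)$ by $(u/\lambda,a/\lambda,s\lambda)$. This preserves (4), does not decrease $ks^2a^4$, and ensures $a^2\gtrsim L_{\min}$. Hence $\Delta a^2\ge C\epsilon^2$ by (3).

Now decrease $s$ until $ks^2a^4=c\mathcal V/\Lambda$. By (1) and (4), $a^2\le\bar L$, so $T_0\le T_\epsilon$. For a unit vector $z$, the vector $g=suz$ satisfies $g\otimes g\preceq\Sigma$, whence $\mathcal V_1\ge s^2a^4$. Therefore
$$k\ge\frac{c\mathcal V}{\Lambda\mathcal V_1}\ge C\log^2T_0,$$
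provided the constant in (3) is large enough. Lemma 5.8 gives $c\Delta\mathcal V/(\Lambda\epsilon^4)$. ∎

**Proof of Theorem 5.5.** The case $\Sigma=0$ is trivial. For a positive definite $H\in\mathcal H$, define $\Gamma$ and $Q$ as in Appendix B.1. In an orthonormal eigenbasis of $\Gamma$, with eigenvalues $t_i$,
$$\operatorname{tr}[(P(H\#\Sigma))^2]=\sum_{i,j}\sqrt{t_it_j}\,Q_{ij}^2\le\sum_{i,j}\frac{t_i+t_j}2Q_{ij}^2=\operatorname{tr}(HP\Sigma P)\le\mathcal V_P.$$
Hence $\mathcal G\le\mathcal V$. Conversely, take $H,s,E$ from Lemma 5.6, and keep only the indices belonging to $E$ in the first sum. The compression of $Q$ to $E$ is feasible for $v(E,\nu)$. So $\mathcal G\ge s^2v(E,\nu)$, and Lemma 5.6 completes the proof. ∎

## D Proofs of Section 6

**Lemma D.1.** *Suppose all layers carry multiples of the spectral norm and have $n$ columns. If the stacked noise is $\xi=\Sigma_0^{1/2}Z$ for a standard Gaussian matrix $Z$, then $\mathcal V\ge n\mathcal V_1$.*

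*Proof.* If $g\otimes g\preceq\Sigma$, then $g=\Sigma_0^{1/2}B$ with $|B|\le1$. Let $O$ be a uniformly random $n\times n$ orthogonal matrix. Direct computation gives
$$\mathbb E[(gO)_{i\alpha}(gO)_{j\beta}]=\tfrac1n\mathbf 1_{\alpha=\beta}(gg^\top)_{ij}=\tfrac1n\mathbb E[(gB^\top Z)_{i\alpha}\,\xi_{j\beta}].$$
Also $\|gO\|_*=\|g\|_*$, $\|gB^\top Z\|_{L*}\le\|g\|_{L*}|B^\top Z|$, and $\mathbb E|B^\top Z|^2\le n$. For $P\in\mathcal P$, it follows that
$$\|g\|_*^2\le\mathbb E\langle gO,P(gO)\rangle=\tfrac1n\mathbb E\langle gB^\top Z,P\xi\rangle\le\|g\|_{L*}\sqrt{\mathcal V_P/n}.$$
Square and optimize over $g$ and $P$. ∎

**Proof of Proposition 6.1.** For $P\in\mathcal P$, Lemma A.1(a) and Cauchy–Schwarz give
$$\sigma^2\lesssim\mathbb E\|\xi\|_*^2\le\mathbb E\langle\xi,P\xi\rangle\le\Big(\sum_\ell\sigma_\ell^2/L_\ell\Big)^{1/2}\mathcal V_P^{1/2}.$$
This is the left-hand bound.

For the right-hand bound, add a small multiple of the identity to the covariance of $\xi_\ell$. This gives $\Sigma'_\ell\succ0$ whose Gaussian has mean squared dual norm at most $2\sigma_\ell^2$. Let $S_\ell$ minimize $\operatorname{tr}(S\Sigma_\ell')$ subject to $\langle z,Sz\rangle\ge\|z\|_{(\ell)*}^2$. By Lemma A.2, $\Sigma_\ell'=\sum_iz_i\otimes z_i$ with $\|S_\ell z_i\|_{(\ell)}=\|z_i\|_{(\ell)*}$. Lemma A.1(a–c) then gives
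$$\mathbb E\|S_\ell\xi_\ell\|_{(\ell)}^2\lesssim\log(3d)\sum_i\|z_i\|_{(\ell)*}^2\lesssim\log(3d)\,\sigma_\ell^2.$$
Put $a_\ell=(L_\ell\sigma_\ell^2)^{1/3}$ and $w_\ell=a_\ell/\sum_ja_j$. By Cauchy–Schwarz, $P=\bigoplus_\ell S_\ell/w_\ell$ lies in $\mathcal P$. Its cost is $O(\log(3d)(\sum_\ell a_\ell)^3)$.

For the last claim, monotonicity and homogeneity of $\mathcal V(\Sigma)$ reduce it to independent layers with $\tau=1$. Let $t_\ell=(L_\ell/\sigma_\ell)^{1/3}$ and $\zeta_\ell=t_\ell\xi_\ell$. Then $t_\ell\sigma_\ell=t_\ell^4\sigma_\ell^2/L_\ell=a_\ell$. By independence,
$$\Big(\sum_\ell a_\ell\Big)^2\lesssim\mathbb E\langle\zeta,P\zeta\rangle=\sum_\ell t_\ell^2\,\mathbb E\langle\xi_\ell,(P\xi)_\ell\rangle\le\Big(\sum_\ell a_\ell\Big)^{1/2}\mathcal V_P^{1/2}.$$
Hence $\mathcal V\gtrsim(\sum_\ell a_\ell)^3$. ∎

**Proof of Proposition 6.2.** A standard Gaussian $n\times n$ matrix has mean squared spectral norm of order $n$ and mean squared nuclear norm of order $n^3$. Hence $(Pg)_\ell=n\sum_jA_{\ell j}g_j$ has $\mathcal V_P\asymp\sum_\ell L_\ell(AKA)_{\ell\ell}$. If $A$ is feasible in (5), then
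$$\langle g,Pg\rangle\ge\sum_\ell n|g_\ell|^2/w_\ell\ge\|g\|_*^2.$$

Conversely, average any $P\in\mathcal P$ over conjugation by signed row and column permutations, applied simultaneously to all layers. These maps preserve the norms and the noise law. By convexity, the average is feasible and costs no more. Each of its blocks is a multiple of the identity, so it has the form above for some symmetric $A$.

Testing with $g_\ell=y_\ell I$ gives $y^\top Ay\ge\|y\|_1^2$, and hence $y^\top A^{-1}y\le\|y\|_\infty^2$. By Lemma A.1(f), $\frac\pi2A$ is feasible in (5). This proves (5).

Now let $K=xx^\top$. Put $w=x/\|x\|_1$, $D=\operatorname{diag}(1/w_\ell)$ and $b_\ell=(x_\ell/L_\ell)/\sum_j(x_j^2/L_j)$. Then $b^\top x=1$ and $x^\top Dx=\|x\|_1^2$. Writing $y=(b^\top y)x+(I-xb^\top)y$ shows that
$$A:=2\|x\|_1^2\,bb^\top+2(I-xb^\top)^\top D(I-xb^\top)\succeq D.$$
Since $Ax=2\|x\|_1^2b$, its cost is $4\|x\|_1^4/\sum_\ell(x_\ell^2/L_\ell)\asymp\sigma^3\mathsf M_{-1}$. Proposition 6.1 gives the reverse bound. ∎

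**Proof of Theorem 6.3.** Define $A$ by $y^\top Ay=4(y_1-y_2)^2+6y_2^2$. Then $A\succeq2I$, so it is feasible in (5). We have $Ay=(4(y_1-y_2),\,10y_2-4y_1)$, so its cost is at most $32\delta+196\delta$. Theorem 5.3 gives the upper bound.

For the lower bound, let $f$ depend only on the first layer. A layer-local algorithm then induces an algorithm for that layer alone, with smoothness $1$ and noise covariance $n^{-3}I$.

Apply Lemma A.1(d) to the nuclear norm, with $b=\sqrt n$ and $\theta\asymp n^{3/2}$. It gives a subspace of dimension $k\asymp n^2$ on which the nuclear norm is at least $c\sqrt n\,|z|$. Let $u$ be its inclusion divided by $\sqrt n$. Then (4) holds with $a\asymp1$ and $s=1/n$. Thus $T_0\asymp\epsilon^{-4}$ and $k\ge C\log^2T_0$, and Lemma 5.8 applies. ∎
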